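# The Exact Worst-Case Conservatism of Decentralized Safety Synthesis for Incrementally Stable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional synthesis often designs each local controller as if the neighboring components were adversaries. We determine how much any other method can improve on this in the worst case. We consider networks of incrementally stable continuous-time components with bounded disturbances and local safety specifications, in which each controller samples only its own state. Let $\kappa$ be the largest displacement that safe neighbors can cause in a component.

For computable Lipschitz dynamics and any tolerance $\eta>0$, treating neighbors as adversaries gives an algorithm that finds safe finite-state controllers whenever safety can be enforced with margin $\kappa+\eta$. Our main result is that no sound algorithm can replace $\kappa$ by $\theta\kappa$, for any $\theta<1$. This holds already for cascades of two stable linear systems, of unrestricted dimension, with arbitrarily small gain and convex polytopic constraints. The same threshold governs memory. For every $\theta<1$ we give such a cascade that has decentralized controllers with margin above $\theta\kappa$, but no safe finite-memory ones at any sampling period. The proofs turn the word problem of a group, and the word problem in its finite quotients, into problems of signaling through the coupling.

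## I. Introduction

Abstraction-based synthesis replaces a continuous control system by a finite game, solves the game, and refines the winning strategy to a controller [2], [3]. For a single system, arbitrarily little is lost on the way. A specification that can be enforced robustly can be enforced by a finite-state controller, and a sufficiently fine abstraction finds one [4].

Mallik, Schmuck, Soudjani and Majumdar [1] carried this approach to networks of continuous-time systems. They abstract each component separately and obtain local controllers that do not communicate. Each controller is designed against all behaviors of its neighbors, which confines the method to weak coupling. However, the neighbors are run by controllers that we also design. They could cooperate, and they could even send information through the physical coupling. One may therefore hope for a decentralized method that loses arbitrarily little, at least for stable and weakly coupled components.

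In this paper we show that there is no such method, and we find the exact loss for local safety specifications. We measure the conservatism of a method by the safety margin that must be achievable before the method is guaranteed to succeed. Treating neighbors as adversaries requires a margin just above the *coupling strength* $\kappa$. We prove that no sound algorithm works with a smaller fraction of $\kappa$, however much time it is given, even for two linear components with convex constraints.

Stability and convexity make this lower bound difficult. A stable plant forgets its past, and disturbances erase the low-order digits of its state, so the plant cannot store a computation. Convex constraints cannot directly force a controller to make discrete choices. They also let an uncertain controller hedge, by averaging the inputs that suit the different cases. To lose almost all of $\kappa$, a controller must be uncertain among arbitrarily many cases at once.

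We obtain this uncertainty from topology. In our cascades, the first component must warn the second over one of many noisy channels, and the warning can be decoded only if the channel is known. The channels are the sheets of a covering space. The controllers must agree on a sheet from their slightly different views of a path chosen by the disturbance. Whether they can do so is a question about a fundamental group.

### Outline and Contributions

The paper has three parts.

*Part I* (Sec. II–III) defines the problem and proves the upper bound. For incrementally stable components with computable Lipschitz dynamics, synthesis against adversarial neighbors succeeds whenever margin $\kappa+\eta$ is achievable (Thm. 1). This part uses standard abstraction arguments and serves to show that the lower bound is exact.

*Part II* (Sec. IV–VI) is the technical core. It associates a linear cascade with a covering of simplicial complexes. It gives one condition under which the cascade can be controlled with margin close to $\kappa$. It gives two further conditions under which the cascade cannot be kept safe, respectively by any controllers and by finite-memory controllers.

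*Part III* (Sec. VII–VIII) expresses these conditions in terms of a word in a finitely presented group (Thm. 2). It deduces that no sound algorithm works with margin $\theta\kappa+\eta$ for $\theta<1$ (Thm. 3). It also gives an explicit cascade on which finite memory fails at that margin (Cor. 1).

### Related Work

Robust completeness for a single discrete-time nonlinear system is due to Liu [4]. For networks, overlapping abstractions [5] and assume-guarantee contracts [6], [7], [8] give sound methods that can be less conservative than [1]. Our lower bound applies to all such methods when each controller sees only its own state. It does not exclude improvements on particular instances.

Signaling through the plant goes back to Witsenhausen [9], and the discrete version of his problem is NP-complete [10]. Distributed synthesis for finite-state processes is undecidable in general and decidable for pipelines with reliable links [11]; see [12] for local specifications. Finite games may require strategies with infinite memory [13]. The closest results on two players are the undecidability of consensus games [14] and of synthesis over a lossy link [15]. We share with them the use of indistinguishable histories. In those works, an automaton or a formula enforces discrete rules exactly. We are not aware of an earlier threshold in terms of coupling strength.

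The idea of obtaining undecidability from the contractibility of loops comes from fault-tolerant computing [16], [17], where covering spaces have also been used to define tasks [18]. The cup-product argument in Lemma 3 follows Schwarz [19].

## II. Networks of Control Systems

### A. Preliminaries

We write $\|\cdot\|$ for the infinity norm, $\mathbb B_\rho(x)$ for its closed balls, $\mathbf e_j$ for unit vectors, and $[k]=\{1,\dots,k\}$. All signals are measurable.

A *network* consists of a rational sampling period $\tau>0$ and finitely many components
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i,d_i,w_i),\qquad x_i(0)=0 .$$
Here $w_i=(x_j)_{j\in\mathcal N(i)}$ collects the states of the neighbors of $i$. The input $u_i$ and the exogenous disturbance $d_i$ take values in compact rational boxes $U_i$ and $D_i$. Each component has a nonempty *safe set* $S_i$, which is a finite union of compact rational polytopes. We put $W_i=\prod_{j\in\mathcal N(i)}S_j$.

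**Assumption 1.** Each $f_i$ is computable and has a given global Lipschitz constant $\ell$. A computable $\mathcal{KL}$ function $\beta$ is given such that
$$\|x(t)-x'(t)\|\le\beta(\|x(0)-x'(0)\|,t)$$
for any two solutions of $\Sigma_i$ driven by the same signal with values in $U_i\times D_i\times W_i$.

No small-gain condition is imposed, and the network may contain cycles.

**Definition 1.** The *coupling strength* $\kappa$ is the supremum of $\|x(t)-x'(t)\|$ over all $i$, all $t\ge0$, and all pairs of solutions of $\Sigma_i$ from $0$ that have the same input, the same disturbance, and arbitrary $W_i$-valued neighbor signals.

If the components have $\delta$-ISS Lyapunov functions, then in the notation of [1, Def. 2],
$$\kappa\le\max_i\ \underline\alpha_i^{-1}\big(\sigma_{d,i}(\operatorname{diam}W_i)/\lambda_i\big).$$

**Definition 2.** A *linear cascade* is a network
$$\dot x_1=A_1x_1+B_1u_1+E_1d_1,\qquad \dot x_2=A_2x_2+B_2u_2+E_2d_2+Cx_1$$
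with rational matrices, where $A_1,A_2$ are diagonal with negative diagonal entries and $S_1,S_2$ are convex polytopes. Its *gain* is the peak-to-peak gain from $x_1$ to $x_2$.

Every linear cascade satisfies Assump. 1.

### B. Controllers and Synthesis Methods

A *local controller* maps $(x_i(0),x_i(\tau),\dots,x_i(n\tau))$ to an input in $U_i$, which is held on $[n\tau,(n+1)\tau)$. A *decentralized controller* consists of one local controller per component. A *centralized controller* computes all inputs from the sampled states of all components.

A local controller has *finite memory* if it keeps a variable in a finite set, and its input and next memory value are fixed functions of the current memory value and the current sample. These functions are arbitrary and may read the sample exactly. The controller is *symbolic* if, in addition, they read only the nearest point in a finite grid.

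A controller has *margin* $\rho\ge0$ if $\mathbb B_\rho(x_i(t))\subseteq S_i$ for all $i$, all real $t\ge0$ and all disturbances. It is *safe* if it has margin $0$.

**Definition 3.** A *method* is an algorithm, not necessarily terminating, that reads a network and a rational tolerance $\eta>0$ and may accept. It is *sound* if it accepts only when a safe decentralized controller exists. It is *$\theta$-complete* if it accepts whenever a decentralized controller with margin $\theta\kappa+\eta$ exists.

## III. Synthesis with Adversarial Neighbors

Call a local controller for $\Sigma_i$ *$\rho$-robust* if it keeps $\mathbb B_\rho(x_i(t))\subseteq S_i$ for all disturbances and all $W_i$-valued neighbor signals. We first bound the price of this requirement.

**Lemma 1.** *If a centralized controller has margin $\kappa+\eta$, then every component has an $\eta$-robust local controller.*

*Proof.* After each sample, the local controller chooses signals $(\hat d,\hat w)$ with values in $D_i\times W_i$ that explain the last observed transition under the applied input. It simulates the centralized closed loop with $d_i=\hat d$ and with constant disturbances in the other components. It then applies the $i$-th input of the simulation.

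Let $t\in[n\tau,(n+1)\tau]$, and extend $(\hat d,\hat w)$ on $[n\tau,t]$ by the true signals. The solution of $\Sigma_i$ under $(u_i,\hat d,\hat w)$ equals $x_i(t)$ at time $t$. The $i$-th component of the simulated loop solves $\Sigma_i$ under the same $u_i$ and $\hat d$. Its neighbor signal is $W_i$-valued because that loop is safe. Hence the two states differ by at most $\kappa$. ∎

**Theorem 1.** *For networks satisfying Assump. 1 there is a terminating, sound and $1$-complete method. It treats each component separately, and when it accepts it returns safe memoryless symbolic controllers. It accepts even if margin $\kappa+\eta$ is achieved only by a centralized controller.*

*Proof.* Fix a component and omit its index. Let $C\ge\exp(\ell\tau)+1$ be an integer, and let $\varepsilon\le\eta/(8C)$ be a positive rational, specified in part (b). We use the grid $\varepsilon\mathbb Z^{\dim x}$ and a finite $\varepsilon$-dense set of rational inputs. All solutions below have $(d,w)$ valued in $D\times W$. We compute admissible pairs $(q,u)$ of a grid point and an input, and their successors, so that:

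- $(q,u)$ is admissible if all solutions from $q$ under $u$ keep $\mathbb B_{\eta/2}(x(t))\subseteq S$ on $[0,\tau]$, and only if they all keep $\mathbb B_{\eta/4}(x(t))\subseteq S$;
- $q'$ is a successor of an admissible $(q,u)$ if one of these solutions ends within $C\varepsilon$ of $q'$, and only if one ends within $2C\varepsilon$.

This is possible because reachable sets can be approximated to any Hausdorff precision. Indeed, by time sharing, the displacements from $x$ over a short time $h$ form a set within $O(h^2)$ of $h\operatorname{conv}f(x,u,D,W)$. So the set-valued Euler scheme converges with a computable error bound.

Since $S$ is bounded, the game of always choosing an admissible pair is finite. The method accepts if this game is won from $0$ for every component.

(a) *Soundness.* Apply a memoryless winning strategy to the grid point $q$ nearest to the sample. By Gronwall's inequality, the true solution stays within $(C-1)\varepsilon$ of a solution from $q$ for one period. Thus it has margin $\eta/8$, and the next grid point is a successor. The controller is therefore $\eta/8$-robust.

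Now close all loops, and let $t^*$ be the supremum of the times up to which all components are safe. If $t^*$ were finite, all components would have margin $\eta/8$ at $t^*$. By continuity they would remain safe for longer, a contradiction.

(b) *Completeness.* By Lemma 1 there is an $\eta$-robust controller. We play the game while maintaining a solution $y$ in closed loop with it. When it outputs $u_n$, we play the nearest available input $\hat u_n$. When the opponent picks a successor $q_{n+1}$, we drive $y$ with signals $(d,w)$ that witness this transition.

Put $\eta'=\eta/(4C)$. Compute $\delta>0$ with $\beta(\delta,0)<\eta'/2$, and then $n_0\ge1$ with $\beta(\delta,n_0\tau)<\delta/2$. By Gronwall's inequality we can choose $\varepsilon$ so small that any $n_0$ consecutive moves stay within $\min\{\delta,\eta'\}/2$ of the exact solution that starts at their initial grid point and is driven by the $u_n$ and the witnesses. By induction, $\|y(n\tau)-q_n\|$ is at most $\delta$ when $n_0$ divides $n$, and at most $\eta'$ for all $n$.

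Every solution from $q_n$ under $\hat u_n$ therefore stays within $C(\eta'+\varepsilon)<\eta/2$ of a solution from $y(n\tau)$ under $u_n$ for one period. Hence $(q_n,\hat u_n)$ is admissible, and the game is won. ∎

## IV. Linear Cascades Induced by Coverings

### A. Preliminaries

Let $K$ be a finite connected simplicial complex with vertex set $V$. We regard simplices as nonempty sets of vertices and realize $K$ inside the unit cube as
$$|K|=\{a\in[0,1]^V:\ \max_va_v=1,\ \operatorname{supp}a\in K\}.$$
Radial projection identifies this polyhedron with the usual realization. The identification is bi-Lipschitz and preserves supports. We will use the standard fact that homotopic Lipschitz maps between finite polyhedra are Lipschitz homotopic, with fixed endpoints in the case of paths.

For a nonempty subcomplex $Z\subseteq K$ define
$$h_Z(a)=\min_{v\in\sigma\in Z}\Big(1-a_v+\sum_{v'\in V\setminus\sigma}a_{v'}\Big).$$
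This function is concave, $|V|$-Lipschitz, nonnegative on $[0,1]^V$, and zero on $|Z|$. Moreover $h_Z(0)=1$ and $h_K\le h_Z$. The definition gives the following property.

**(H)** If $a\in[0,1]^V$ and $h_Z(a)<\delta$, then $\max_va_v>1-\delta$, and there is $\sigma\in Z$ with $a_v<\delta$ for all $v\notin\sigma$.

A *covering* $\pi:Y\to Z$ is a simplicial map that induces a covering of spaces. Every covering space of $|Z|$ arises in this way. For vertices we write $y\sim y'$ if $\{y,y'\}$ is a simplex, which includes the case $y=y'$. Each simplex has a unique lift through a given lift of one of its vertices. In particular:

**(U)** If $y\sim y'$, $y\sim y''$ and $\pi(y')=\pi(y'')$, then $y'=y''$. Hence, if $y$ lies in a lift $\tilde\sigma$ of $\sigma$, $y'\sim y$ and $\pi(y')\in\sigma$, then $y'\in\tilde\sigma$.

Two vertices of $Y$ are *in conflict* if $\pi(y)\sim\pi(y')$ but $y\not\sim y'$.

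### B. The Two Components

Fix $K$, a subcomplex $Z$, a finite covering $\pi:Y\to Z$ with vertex set $V_Y$, and an integer $k\ge100$. Let $N$ be the dimension of the state of $\Sigma_1$ defined below. Put $L=C_0Nk$ and $\tau=1$, and choose any rational $\gamma\in(0,1/L]$.

From now on $O(\cdot)$ hides only absolute constants, and $x\approx x'$ means $\|x-x'\|=O(1/L)$. The absolute integer constant $C_0$ is so large that each of the finitely many $O(N/L)$ error terms below is less than $1/(10k)$.

*The first component.* We use the scaled state $z=\gamma x_1=(a,\varphi,b,r,c,s,p)$. Every scalar coordinate $\zeta$ of $z$ obeys
$$\dot\zeta=\lambda(-\zeta+\zeta^\circ+\text{noise}),\qquad|\text{noise}|\le1/L.$$
The noise is part of $d_1$. The *drive* $\zeta^\circ$ takes values in the nominal range given in Table I and is part of either $u_1$ or $d_1$.

**Table I.** Coordinates of $\Sigma_1$.

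| Block | Index set | Nominal range | Rate $\lambda$ | Drive |
|---|---|---|---|---|
| position $a$ | $V$ | $[0,1]$ | $L^{-9}$ | disturbance |
| selector $\varphi$ | $V_Y$ | $[0,1]$ | $L^{-7}$ | input |
| warning $b$ | $[k]$ | $[0,1]$ | $L^{-5}$ | disturbance |
| trigger $r$ | scalar | $[0,1]$ | $L^{-1}$ | disturbance |
| reset $c$ | $V$ | $[0,1]$ | $L$ | input |
| signal $s$ | $V_Y\times[k]$ | $[-\frac12,\frac12]$ | $L$ | input |
| push $p$ | $[k]$ | $[0,1]$ | $L$ | input |

Put
$$\Theta_y=\min\Big\{\frac{\varphi_y}2,\ a_{\pi(y)},\ \sum_lb_l\Big\},\qquad \Delta_j=h_Z(a)+1-b_j+\sum_{l\ne j}b_l .$$
Let $P$ be the set of vectors $z$ that lie in the nominal ranges and satisfy
$$\varphi_y+\varphi_{y'}\le1\quad\text{for all $y,y'$ in conflict},\tag{1}$$
$$c_v\le h_K(a),\qquad |s_{y,j}|\le\Theta_y,\qquad r-32\Delta_j\le p_j\le r\quad\text{for all }v,y,j.\tag{2}$$
Expanding the minima turns these conditions into finitely many linear inequalities, whose coefficient vectors have $\ell^1$-norm $O(N)$. Let $P^+$ be the polytope obtained by relaxing each inequality, including the ranges, by $1/k$. We set $S_1=\gamma^{-1}P^+$.

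*The second component.* Its state is $x_2=(\bar a,\bar c,\bar s,\bar p,g)$. For $\zeta\in\{a,c,s,p\}$,
$$\dot{\bar\zeta}=L(-\bar\zeta+\zeta+d_\zeta),\qquad \|d_a\|,\|d_c\|\le\tfrac1{32},\quad\|d_s\|\le\tfrac7{16},\quad\|d_p\|\le\tfrac1k .$$
These four disturbances form $d_2$. The *guard* $g$ obeys $\dot g=L^{-3}(-g+u_2)$ with $u_2\in[0,L]^k$. The safe set $S_2$ is given by
$$\|x_2\|\le2L,\qquad\sum_jg_j\le2L,\qquad\bar p_j-\frac{g_j}L\le1-\frac4k\quad(j\in[k]).\tag{3}$$

This defines a linear cascade with gain $\gamma$. Every coordinate of $P^+$ lies in an interval of length $1+2/k$, so
$$\kappa\le1+2/k.\tag{4}$$

Intuitively, when the position is in $|Z|$, the disturbance can force $\Sigma_1$ to push one of $k$ coordinates of $\Sigma_2$. The guard cannot cover them all, and it is too slow to react to the push. The first controller learns the coordinate early from $b$ and can announce it on a channel $y\in V_Y$. By (1) and (2), only channels on one sheet of the covering can be used at full amplitude. The disturbance can imitate an announcement on every other sheet.

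We record two properties that follow from solving the scalar equations.

**(F1)** The noise contributes at most $1/L$ to each coordinate of $z$. A coordinate of $z$ or $g/L$ with rate $\lambda$ changes by $O(\lambda T)$ in time $T$. It is within $O(1/L)$ of its drive if the drive has been constant for time $L/\lambda$.

**(F2)** If the drive of a coordinate $\zeta$ of $c$, $s$ or $p$ has been constant for one time unit, or zero since time $0$, then $|\bar\zeta-\zeta^\circ|$ is at most the bound on $d_\zeta$ plus $O(1/L)$. Also, $\|\bar a-a\|\le\frac1{32}+O(1/L)$ at all times.

## V. Decentralized Controllers from Lifts

The controllers can agree on a sheet if the history of the position determines one.

**Proposition 1.** *Suppose there are a covering $\tilde\pi:\tilde K\to K$ and a simplicial map $\psi:\tilde\pi^{-1}(Z)\to Y$ with $\pi\circ\psi=\tilde\pi$. Then the cascade has a decentralized controller with margin $1-6/k$. If $\tilde K$ is finite, both local controllers are symbolic.*

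*Proof.* Both controllers round their samples to multiples of $1/L$. Controller 1 then replaces its rounded $(a,\varphi,b,r)$ by a nearest point $(\hat a,\hat\varphi,\hat b,\hat r)$ that satisfies the nominal ranges and (1). We write $\hat\Theta_y$ and $\hat\Delta_j$ for the values at this point.

Fix a lift $v^*$ in $\tilde K$ of every $v\in V$. Controller $i$ stores a vertex $\tilde v_i$ of $\tilde K$, its *pointer*, initially arbitrary. We write $v_i=\tilde\pi(\tilde v_i)$. To *update* the pointer, the controller picks a vertex $v$ that maximizes its measurement of the position, which is $\hat a$ or the rounded $\bar a$. If $v\sim v_i$, the pointer moves to the unique lift $\tilde v$ of $v$ with $\tilde v\sim\tilde v_i$. Otherwise it moves to $v^*$.

At every step, controller 1 updates its pointer and then acts as follows.

1. If $h_K(\hat a)\ge\frac18$, it *resets*: it sets $\tilde v_1=v_1^*$ and $c^\circ=\frac18\mathbf e_{v_1}$. Otherwise $c^\circ=0$.
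2. If $\{v:\hat a_v\ge\frac12\}$ is a simplex of $Z$, it lifts this simplex through $\tilde v_1$ and lets $\varphi^\circ$ be the indicator of the image of the lift under $\psi$. Otherwise $\varphi^\circ=0$.
3. It picks $j$ maximizing $\hat b_j$. For all $y$ it sets $s^\circ_{y,j}=\hat\Theta_y$ and $s^\circ_{y,l}=-\hat\Theta_y$ for $l\ne j$.
4. It sets $p_j^\circ=\max\{0,\hat r-32\hat\Delta_j\}$ for all $j$.

Controller 2 acts in the following order.

1. If it measures $\bar c_v>\frac1{16}$ for some $v$, it overwrites its pointer by $v^*$.
2. If $v_2$ is a vertex of $Z$, it puts $y=\psi(\tilde v_2)$, picks $j$ maximizing the measured $\bar s_{y,j}$, and applies $u_2=L\mathbf e_j$. Otherwise it applies $u_2=0$.
3. It updates its pointer.

The pointers are the only memory, which proves the last claim. We verify the margin in four steps.

(a) *The first component has margin $1$.* The drive $\varphi^\circ$ is zero or the indicator of a simplex of $Y$, so it satisfies (1). Up to noise, $\varphi$ is a convex combination of such vectors. Hence the estimates of controller 1 have error $O(1/L)$.

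The vector $\hat z_n=(\hat a,\hat\varphi,\hat b,\hat r,c^\circ,s^\circ,p^\circ)$ of step $n$ lies in $P$, and so does $\hat z_{-1}:=0$. The blocks $c,s,p$ have the same rate, and the other blocks move by $O(1/L)$ per step. So for $t\in[n,n+1]$, the state $z(t)$ is within $O(1/L)$ of a convex combination of $\hat z_{n-1}$ and $\hat z_n$. Every point of $\mathbb B_\gamma(z(t))$ therefore violates the inequalities of $P$ by at most $O(N/L)$, and so lies in $P^+$.

(b) *After each step without a reset, $\tilde v_1\sim\tilde v_2$.* By (F2), controller 2 overwrites its pointer at step $n+1$ exactly when controller 1 resets at step $n$, and it uses the same vertex. Step $0$ is a reset because $h_K(0)=1$.

Let $n$ be a step without a reset. By (H), $\max_v\hat a_v>\frac78$, and $\hat a_v<\frac18$ outside some $\sigma\in K$. All position measurements at steps $n-1$ and $n$ are within $\frac1{16}$ of this $\hat a$, so their maximizers lie in $\sigma$. Just before the updates of step $n$ we have $\tilde v_1\sim\tilde v_2$, either by a reset at step $n-1$ or by induction. By (U), both pointers lie in one lift of $\sigma$, and the updates keep them there.

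(c) *If $p_j^\circ>0$ at step $n$, then $g_j/L\approx1$ on $[n,n+2]$.* In this case $\hat\Delta_j<\frac1{32}$ at step $n$. Let $J=[n-2L^8,n+1]$. By (F1), $a$ changes by $O(1/L)$ on $J\cap[0,\infty)$, so $h_Z(\hat a)<\frac1{16}$ at all steps in $J$. Since $h_Z(0)=1$, we have $J\subset(0,\infty)$. Since $h_K\le h_Z$, there is no reset in $J$.

Let $\sigma\in Z$ be given by (H) at step $n$, with $\delta=\frac1{32}$. All position measurements in $J$ are within $\frac1{16}$ of the estimate at step $n$. So every maximizer chosen by either controller in $J$ has $\hat a_v>\frac34$ at step $n$, and $\hat a_v\ge\frac12$ at every step in $J$. Moreover, the sets $\{v:\hat a_v\ge\frac12\}$ are nonempty faces of $\sigma$ throughout $J$. It follows that $\tilde v_1$ stays in one lift of $\sigma$ during $J$. By (b) and (U), $\tilde v_2$ stays in the same lift.

Take a step $n'\in[n-L^4-1,n]$, and let $y=\psi(\tilde v_2)$ at the end of that step. By the previous paragraph, $\varphi_y^\circ=1$ throughout $J$, so $\hat\varphi_y\approx1$ at step $n'$. Also $b(n')\approx b(n)$, so $\hat b$ is within $\frac1{16}$ of $\mathbf e_j$ at step $n'$. Thus controller 1 announces $j$ on channel $y$ with amplitude $\hat\Theta_y\approx\frac12$.

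Since $\frac7{16}<\frac12$, (F2) shows that at step $n'+1$ the measured $\bar s_{y,l}$ is positive exactly for $l=j$. Hence $u_2=L\mathbf e_j$ on $[n-L^4,n+2)$, and (F1) gives the claim.

(d) *The second component has margin $1-6/k$.* Let $t\in[n,n+1]$. If $p_j^\circ>0$ at step $n-1$ or $n$, then $g_j/L\approx1$ and $\bar p_j\le1+1/k+O(1/L)$. Otherwise $\bar p_j\le1/k+O(1/L)$ by (F2), and $g_j\ge0$. In both cases
$$\bar p_j-g_j/L\le1/k+O(1/L).$$
Moreover, $\sum_jg_j\le L$ and $\|x_2\|\le L$. Hence (3) holds on the ball of radius $1-6/k$ around $x_2(t)$. ∎

## VI. Obstructions to Decentralized Safety

### A. Indistinguishable Warnings

For the lower bounds we allow more general controllers. A *strategy* for $\Sigma_1$ is any nonanticipative map from $d_1$ to $u_1$. A strategy for $\Sigma_2$ is any nonanticipative map from the *received signal* $(a,c,s,p)+d_2$ to $u_2$. The state $x_2$ is determined by this signal and $u_2$. So every decentralized controller, with any sampling period, defines a pair of strategies.

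Fix a base point $o\in|Z|$. A path in $|K|$ is *slow* if it is $L^{-10}$-Lipschitz. Two paths are *close* if they have equal duration and are within $\frac1{64}$ of each other at all times.

A *preparation* is a disturbance $d_1$ on an interval $[0,T]$, with $T\ge L^{10}$, such that:

- $b^\circ=0$ and $r^\circ=0$;
- $a^\circ$ is a slow path that ends in $|Z|$;
- on $[0,L^{10}]$, the path rests at $o$ and the noise is zero.

During a preparation, $a\approx a^\circ$ on $[L^{10},T]$. Given a strategy for $\Sigma_1$, the *active set* of the preparation is
$$\{y\in V_Y:\ \pi(y)\in\operatorname{supp}a^\circ(T),\ \varphi_y(T)>0.55\}.$$
If the strategy keeps $\Sigma_1$ safe, no two active vertices are in conflict, because $1.1>1+1/k$.

**Lemma 2.** *Fix a strategy that keeps $\Sigma_1$ safe. Suppose there are $k$ preparations with pairwise close paths and pairwise disjoint active sets. Then no strategy keeps $\Sigma_2$ safe.*

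*Proof.* Let $T$ be the common duration and $T'=T+L^6$. Continue the $j$-th preparation with zero noise, constant $a^\circ$ and $b^\circ=\mathbf e_j$, and switch $r^\circ$ to $1$ at time $T'$. Denote the resulting trajectory by $z^j$.

We show that $d_2$ can make the $k$ received signals equal on $[0,T']$. On $[0,L^{10}]$ the trajectories coincide, and we take $d_2=0$. On $[L^{10},T']$ we have $z^j\in P^+$, and we choose the common received value of each block as follows.

- *Position.* We have $\|a^j-a^1\|\le\frac1{32}$. We use the value $a^1$.
- *Reset.* Since $h_K(a^j)=O(N/L)$, we have $\|c^j\|\le\frac1{32}$. We use the value $0$.
- *Push.* Since $|r^j|\le1/L$, each coordinate of $p^j$ lies in $[-1/L,\,1/k+1/L]$. We use the value $1/(2k)$.
- *Signal.* We always have $|s^j_{y,l}|\le0.51$. If $y$ is not active in the $j$-th preparation, then $|s^j_{y,l}|\le0.29$. Indeed, before $T$ we have $b^j\approx0$. After $T$, either $a^j_{\pi(y)}\approx0$, or $\varphi^j_y\le0.55+O(1/L)$ by (F1). We use the value $s^j_{y,l}/4$ if $y$ is active in the $j$-th preparation, and $0$ if $y$ is active in none. This is well defined because the active sets are disjoint. The required disturbance is at most $\max\{\frac34\cdot0.51,\ 0.29+\frac14\cdot0.51\}<\frac7{16}$.

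After $T'$ we take $d_2=0$.

For any strategy of $\Sigma_2$, the guard $g(T')$ is the same in all $k$ scenarios. If it satisfies (3), then $g_j(T')\le2L/k$ for some $j$. Consider scenario $j$ on $[T'+L^2,T'+L^2+1]$. There $r\approx1$ and $\Delta_j=O(N/L)$, so safety of $\Sigma_1$ forces $p_j\ge1-1/k-O(N/L)$. The same bound holds for $\bar p_j$ at the end of the interval. Meanwhile $g_j/L$ has changed by only $O(1/L)$ since $T'$. Hence
$$\bar p_j-g_j/L\ge1-3/k-O(N/L)>1-4/k,$$
which violates (3). ∎

### B. Coverings of the Torus

We now choose a covering for which disjoint active sets cannot be avoided.

**Assumption 2.** Let $m=k-1$. The space $|Z|$ is identified with $(\mathbb R/\mathbb Z)^m$ by a bi-Lipschitz homeomorphism, with $o$ as the origin. The covering $\pi$ is the natural map $(\mathbb R/q\mathbb Z)^m\to(\mathbb R/\mathbb Z)^m$ for a prime $q\ge k$.

**Lemma 3.** *Let Assump. 2 hold. Assign to each $\xi\in|Z|$ a set $\mathcal A(\xi)$ of vertices over $\operatorname{supp}\xi$, no two of which are in conflict. Then there is $\xi^*\in|Z|$ such that every neighborhood of $\xi^*$ contains points $\xi_1,\dots,\xi_k$ whose sets $\mathcal A(\xi_j)$ are pairwise disjoint.*

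*Proof.* By (U), $\mathcal A(\xi)$ lies in a lift of $\operatorname{supp}\xi$. So there is a point $\Lambda(\xi)\in|Y|$ over $\xi$ with $\mathcal A(\xi)\subseteq\operatorname{supp}\Lambda(\xi)$. Let $X$ be the closure of the image of $\Lambda$. We claim that some fiber of $\pi$ contains $k$ points of $X$.

Suppose that every fiber contains at most $m$. The points of a fiber are uniformly separated. By compactness, every fiber then contains at most $m$ points of the open $\delta$-neighborhood of $X$, for some $\delta>0$. Put $\mu(y)=\max\{0,\delta-\operatorname{dist}(y,X)\}$, and let $\mu_1(\xi)\ge\mu_2(\xi)\ge\cdots$ be the values of $\mu$ on the fiber over $\xi$. These functions are continuous, and $\mu_1>0=\mu_{m+1}$. Hence the open sets
$$O_i=\{\xi:\mu_i(\xi)>\mu_{i+1}(\xi)\},\qquad i\in[m],$$
cover $|Z|$.

Over $O_i$, the set of the $i$ heaviest points of the fiber varies continuously. The deck transformations make each fiber an affine space over $\mathbb F_q$. Since $i<q$, these $i$ points have a barycenter. It defines a continuous section of $\pi$ over $O_i$.

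Let $\omega_1,\dots,\omega_m$ be the standard generators of $H^1(|Z|;\mathbb F_q)$. The map $\pi$ has degree $q$ on each circle, so $\pi^*\omega_i=0$. The section then shows that $\omega_i$ vanishes on $O_i$, so $\omega_i$ comes from $H^1(|Z|,O_i;\mathbb F_q)$. The cup product $\omega_1\cdots\omega_m$ therefore comes from $H^m(|Z|,\bigcup_iO_i;\mathbb F_q)=0$. But this product generates the top cohomology of the torus. The claim follows.

Let $y_1,\dots,y_k$ be distinct points of $X$ over a point $\xi^*$. Choose $\xi_j$ in the given neighborhood, with $\Lambda(\xi_j)$ so near $y_j$ that $\operatorname{supp}y_j\subseteq\operatorname{supp}\Lambda(\xi_j)$. If the supports of $\Lambda(\xi_i)$ and $\Lambda(\xi_j)$ share a vertex, then (U) gives $\operatorname{supp}y_i=\operatorname{supp}y_j$. Hence $y_i=y_j$ and $i=j$. ∎

**Proposition 2.** *Let Assump. 2 hold. If the inclusion $|Z|\to|K|$ is null-homotopic, then no pair of strategies is safe.*

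*Proof.* Fix a strategy that keeps $\Sigma_1$ safe. Take a Lipschitz homotopy from the constant map $o$ to the inclusion, slow it down, and prefix a rest at $o$. This gives, for every $\xi\in|Z|$, a noise-free preparation ending at $\xi$. The paths have a common duration and depend continuously on $\xi$. Apply Lemma 3 to their active sets. For a small enough neighborhood of $\xi^*$, the $k$ resulting paths are pairwise close, and Lemma 2 applies. ∎

### C. Finite Memory

A finite-memory controller can fail even when the torus cannot be contracted. We show that it can use the fundamental group only through a finite quotient.

**Proposition 3.** *Let Assump. 2 hold. Suppose that every homomorphism from $\pi_1(|K|,o)$ to a finite group is trivial on the image of $\pi_1(|Z|,o)$. If $\Sigma_1$ is run by a finite-memory controller, with any sampling period, then no strategy for $\Sigma_2$ makes the cascade safe.*

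*Proof.* Fix a finite-memory controller with period $\tau'$ that keeps $\Sigma_1$ safe. In this proof, paths are slow and their durations are positive multiples of $\tau'$. Loops are based at $o$.

(a) *A finite semigroup.* Drive $\Sigma_1$ with $b^\circ=0$, $r^\circ=0$ and a path as $a^\circ$. In each sampling period, choose a constant noise that moves the state at the end of the period to the nearest point of a fixed lattice, with a fixed rule for ties. A lattice spacing of $(1-\exp(-L^{-9}\tau'))/L$ makes this possible.

The box of nominal ranges enlarged by $1/L$ is invariant. So the pairs of a memory value and a lattice point in this box form a finite set $\Xi$. Every path $\alpha$ induces a map $[\alpha]:\Xi\to\Xi$. Composing from left to right, we have $[\alpha\alpha']=[\alpha][\alpha']$. The maps induced by loops form a finite semigroup $M$.

Choose a loop whose map lies in the minimal ideal of $M$, and follow it by its reverse. Let $E$ be a power of the resulting loop such that $e=[E]$ is idempotent. Since $e$ lies in the minimal ideal of a finite semigroup, $H=eMe$ is a group with identity $e$ [20].

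There is a continuous family of loops $E_\rho$, $\rho\in[0,1]$, of equal duration, with $E_1=E$ and $E_0$ constant. To obtain it, follow each outward trip for a fraction $\rho$ of its time, wait, and return.

(b) *A finite quotient.* Let $R$ be the set of pairs $([\alpha],[\alpha'])$ with $\alpha,\alpha'$ close loops. This relation on $M$ is reflexive, symmetric and closed under componentwise products. Hence
$$H_0=\{h\in H:(h,e)\in R\}$$
is a normal subgroup of $H$, and $R$-related elements of $H$ lie in the same coset of $H_0$.

For a loop $\alpha$ whose duration is a multiple of that of $E$, put $\chi(\alpha)=e[\alpha]eH_0$. Close loops have the same value of $\chi$, and appending $E$ does not change the value.

Suppose $\alpha$ and $\alpha'$ are homotopic. Append copies of $E$ to both until they have the same, sufficiently large, duration. They can then be deformed into each other through slow loops of that duration: contract the copies of $E$, stretch $\alpha$ and $\alpha'$ over the freed time, and use a Lipschitz homotopy between them. This deformation splits into finitely many steps between close loops, so $\chi(\alpha)=\chi(\alpha')$.

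For any two loops, $\alpha\alpha'$ is homotopic to $\alpha E\alpha'$, which gives $\chi(\alpha\alpha')=\chi(\alpha)\chi(\alpha')$. Thus $\chi$ defines a homomorphism $\pi_1(|K|,o)\to H/H_0$. By hypothesis,
$$e[\alpha]e\in H_0\quad\text{if the class of $\alpha$ comes from }\pi_1(|Z|,o).\tag{5}$$

(c) *A family of paths.* Choose disjoint nondegenerate closed intervals $I_1,\dots,I_k\subset(0,1)$. For $l\in[k]$, define $F_l:[0,1]^m\to[0,1]^m$ by applying to each coordinate the function that rises linearly from $0$ to $1$ across the middle third of $I_l$ and is constant on either side. Put $F_0=0$ and $F_{k+1}=\mathrm{id}$.

Represent $\xi\in|Z|$ in $[0,1)^m$. For $0\le l\le k$, let $C_l(\xi)$ be the projection to the torus of the segment from $F_l(\xi)$ to $F_{l+1}(\xi)$. It is traversed at constant speed, in a fixed time that is a large multiple of the duration of $E$. For $l\ge1$, the path $C_l(\xi)$ depends continuously on the point $\xi$ of the torus. Indeed, when a coordinate of $\xi$ passes from $1$ to $0$, both ends of the segment shift by the same integer vector.

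For $l\in[k]$, choose a continuous $\rho_l:|Z|\to[0,1]$ that equals $1$ when no coordinate of $\xi$ lies in $I_l$, and $0$ when some coordinate lies in the middle third of $I_l$. In the latter case, let $B_l(\xi)$ be the constant path at the projection of $F_l(\xi)$, with the duration of $E$. For all other $\xi$ that projection is $o$, and we let $B_l(\xi)=E_{\rho_l(\xi)}$. Then $B_l$ is continuous in $\xi$.

The path
$$\Gamma_\xi=E\,C_0\,B_1\,C_1\cdots B_k\,C_k$$
leads from $o$ to $\xi$, and only its factor $C_0$ is discontinuous in $\xi$. To make it a preparation, we prefix a fixed rest at $o$ that is noise-free on $[0,L^{10}]$ and ends on the lattice, and we then use the noise from (a). The active set $\mathcal A(\xi)$ depends only on $\xi$ and $[\Gamma_\xi]$.

(d) *Close preparations.* Let $\xi^*$ be given by Lemma 3. It has only $k-1$ coordinates, so some $I_l$ contains none of them. The same holds on a neighborhood of $\xi^*$. On that neighborhood $B_l=E$, so
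$$\Gamma_\xi=E\,\alpha_\xi\,E\,\Omega_\xi,$$
where $\Omega_\xi=C_l\cdots C_k$ is continuous in $\xi$. The loop $\alpha_\xi$ consists of paths in $|Z|$ and contractible loops. By (5), $h_\xi=e[\alpha_\xi]e$ lies in $H_0$.

Choose $\xi_1,\dots,\xi_k$ with pairwise disjoint active sets, so near $\xi^*$ that the paths $\Omega_{\xi_j}$ are pairwise close. By the definition of $H_0$, there are close loops $\mu_j,\nu_j$ with $[\mu_j]=h_{\xi_j}$ and $[\nu_j]=e$. The paths
$$\Gamma'_j=\nu_1\cdots\nu_{j-1}\,\mu_j\,\nu_{j+1}\cdots\nu_k\,\Omega_{\xi_j}$$
are pairwise close, and $[\Gamma'_j]=[\Gamma_{\xi_j}]$. Their preparations therefore have the active sets $\mathcal A(\xi_j)$, and Lemma 2 applies. ∎

## VII. Limits of Decentralized Synthesis

The three propositions combine into an exact description of a family of cascades. We say that a word *survives finitely* in a group if it is nontrivial in some finite quotient.

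**Theorem 2.** *From a finite presentation of a group $G$, a word $\mathsf w$ in its generators, an integer $k\ge100$ and a rational $\gamma_0>0$, one can compute a linear cascade with gain at most $\gamma_0$ and $\kappa\le1+2/k$ such that the following hold.*

*(a) If $\mathsf w\ne1$ in $G$, there is a decentralized controller with margin $1-6/k$.*

*(b) If $\mathsf w=1$ in $G$, no pair of strategies is safe.*

*(c) If $\mathsf w$ survives finitely, there is a symbolic decentralized controller with margin $1-6/k$.*

*(d) If $\mathsf w$ does not survive finitely, no finite-memory decentralized controller is safe, at any sampling period.*

*Proof.* As is usual in group-theoretic reductions [23, Sec. 3.1], we pass to $G'=G*\langle\mathsf t\rangle$ and $\mathsf w'=\mathsf w\mathsf t\mathsf w^{-1}\mathsf t^{-1}$. Take the presentation complex of $G'$, attach one end of a cylinder along $\mathsf w'$, and triangulate. This gives a finite connected complex $K_0$ with fundamental group $G'$. The free end of the cylinder is an embedded cycle $Z_0$ representing $\mathsf w'$.

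Let $m=k-1$. Let $K$ be the standard product triangulation of $|K_0|^m$, and let $Z$ be the subcomplex triangulating the torus $|Z_0|^m$. Choose a prime $q\ge k$ and let $\pi$ be the covering in Assump. 2. We output the cascade of Sec. IV with $\gamma=\min\{\gamma_0,1/L\}$. All steps are effective, and (4) bounds $\kappa$.

*Parts (a) and (c).* Let $Q$ be a quotient of $G$ in which $\mathsf w$ is nontrivial. We take $Q=G$ in (a) and $Q$ finite in (c). Let $Q'=\mathbb F_q[Q]\rtimes Q$, where $Q$ permutes the basis vectors $\delta_x$, $x\in Q$, by left multiplication. Extend $G\to Q$ to a homomorphism $G'\to Q'$ by $\mathsf t\mapsto\delta_1$. The image of $\mathsf w'$ is $\delta_{\mathsf w}-\delta_1$, which has order exactly $q$.

Let $\tilde K$ be the regular covering of $K$ that belongs to the kernel of $(G')^m\to(Q')^m$. It is finite if $Q$ is. The preimage of this kernel in $\pi_1(|Z|)=\mathbb Z^m$ is $q\mathbb Z^m$. Hence every component of the preimage of $Z$ in $\tilde K$ is isomorphic to $Y$ as a covering of $Z$. These isomorphisms define the map $\psi$ required by Prop. 1.

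*Part (b).* Here $\mathsf w'=1$, so $|Z_0|\to|K_0|$ is null-homotopic. So is its $m$-th power, and Prop. 2 applies.

*Part (d).* Every homomorphism from $G'$ to a finite group kills $\mathsf w$, and hence $\mathsf w'$. So every homomorphism from $(G')^m$ to a finite group kills the images of the $m$ generators of $\pi_1(|Z|)$, and Prop. 3 applies. ∎

We use two known results. The Novikov–Boone theorem gives a finitely presented group in which it is undecidable whether a word equals $1$ [21]. Slobodskoi's theorem [22], as stated in [23, Thm. 2.1], gives a finitely presented group in which it is undecidable whether a word survives finitely. They lead to our main result.

**Theorem 3.** *For every $\theta\in(0,1)$ there is a rational $\eta>0$ such that the following hold on the class of linear cascades with gain at most $\gamma_0$, for every rational $\gamma_0>0$.*

*(a) No sound method is $\theta$-complete, even for the fixed tolerance $\eta$.*

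*(b) No terminating algorithm distinguishes the cascades that have a symbolic decentralized controller with margin $\theta\kappa+\eta$ from those that have no safe finite-memory decentralized controller.*

*Consequently, for networks satisfying Assump. 1 and $\theta>0$, a sound $\theta$-complete method exists if and only if $\theta\ge1$.*

*Proof.* Choose an integer $k\ge\max\{100,\,9/(1-\theta)\}$ and put $\eta=1/k$. The cascades of Thm. 2 satisfy
$$\theta\kappa+\eta\le\theta+3/k\le1-6/k.\tag{6}$$

(a) Let $G$ have an undecidable word problem. By Thm. 2(a),(b) and (6), a sound $\theta$-complete method accepts the cascade of $\mathsf w$ exactly when $\mathsf w\ne1$. The nontrivial words would then be recursively enumerable. The trivial words are recursively enumerable as well, so the word problem would be decidable.

(b) Let $G$ be Slobodskoi's group. By Thm. 2(c),(d) and (6), such an algorithm would decide whether a word survives finitely.

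The last statement follows from (a) and Thm. 1. ∎

**Remark 1.** Any sound system of mechanically checkable certificates defines a sound method, by enumerating the certificates. So Thm. 3(a) also applies to proof rules based on contracts, invariant sets or barrier functions. By Thm. 2(b), it remains true if the method may choose another sampling period or use continuous-time local feedback.

## VIII. An Example

We now give a single cascade on which all finite abstractions fail. Consider the Baumslag–Solitar group [24] and the word
$$G=\langle\mathsf x,\mathsf y\mid\mathsf y^{-1}\mathsf x^2\mathsf y=\mathsf x^3\rangle,\qquad\mathsf w=\mathsf x\,(\mathsf y^{-1}\mathsf x\mathsf y)\,\mathsf x^{-1}(\mathsf y^{-1}\mathsf x^{-1}\mathsf y).$$
We recall why $\mathsf w$ is nontrivial but does not survive finitely. Since $\mathsf x$ lies in neither $\langle\mathsf x^2\rangle$ nor $\langle\mathsf x^3\rangle$, Britton's lemma [21] gives $\mathsf w\ne1$. In a finite quotient, $\mathsf x^2$ and $\mathsf x^3$ are conjugate and have the same order, so the order of $\mathsf x$ is coprime to $6$. Then $\mathsf x$ is a power of $\mathsf x^2$. Hence $\mathsf y^{-1}\mathsf x\mathsf y$ is a power of $\mathsf x^3$ and commutes with $\mathsf x$.

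Applying Thm. 2(a),(d) and (6) to this word gives the following.

**Corollary 1.** *For every $\theta\in(0,1)$ there is an explicit linear cascade, with gain as small as desired, that has a decentralized controller with margin greater than $\theta\kappa$, but no safe finite-memory decentralized controller at any sampling period.*

For instance, take $k=1000$. Then $\kappa\le1.002$, and decentralized controllers achieve margin $0.994$. If any margin above $1.002$ were achievable, Thm. 1 would provide safe memoryless symbolic controllers. In fact no safe decentralized controller has finite memory. This excludes every local controller refined from a finite abstraction with a finite-memory strategy, including those that run the abstraction alongside the plant as in [1].

## IX. Conclusion

For local safety specifications on networks of incrementally stable components, the coupling strength is the exact worst-case conservatism of decentralized synthesis. If a larger margin is achievable, componentwise abstraction with adversarial neighbors finds safe memoryless controllers. At any smaller fraction of it, no sound algorithm is complete and finite memory may not suffice, even for two linear components with convex constraints.

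The dimension of our cascades grows with the presentation, the word and $1/(1-\theta)$, and they use widely separated time scales. We have not determined the best possible fraction when the dimension or the ratio of time scales is bounded.

## References

[1] K. Mallik, A.-K. Schmuck, S. Soudjani, and R. Majumdar, "Compositional abstraction-based controller synthesis for continuous-time systems," arXiv:1612.08515, 2016.

[2] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[3] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

[5] P.-J. Meyer, A. Girard, and E. Witrant, "Compositional abstraction and safety synthesis using overlapping symbolic models," *IEEE Trans. Autom. Control*, vol. 63, 2018.

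[6] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 2021.

[7] R. Majumdar, K. Mallik, A.-K. Schmuck, and D. Zufferey, "Assume-guarantee distributed synthesis," *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.*, vol. 39, 2020.

[8] W. Lin and E. Bitar, "Decentralized control of constrained linear systems via assume-guarantee contracts," arXiv:2004.03262, 2020.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[10] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, 1986.

[11] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[12] P. Madhusudan and P. S. Thiagarajan, "Distributed controller synthesis for local specifications," in *Proc. ICALP*, 2001.

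[13] D. Janin, "On the (high) undecidability of distributed synthesis problems," in *Proc. SOFSEM*, 2007.

[14] D. Berwanger and M. van den Bogaard, "Consensus game acceptors and iterated transductions," arXiv:1501.07131.

[15] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, and N. Sznajder, "Distributed LTL synthesis under arbitrary message adversaries," arXiv:2611.04561, 2026.

[16] E. Gafni and E. Koutsoupias, "Three-processor tasks are undecidable," *SIAM J. Comput.*, vol. 28, 1999.

[17] M. Herlihy and S. Rajsbaum, "The decidability of distributed decision tasks," in *Proc. STOC*, 1997.

[18] H. van Ditmarsch, É. Goubault, M. Lazić, J. Ledent, and S. Rajsbaum, "A dynamic epistemic logic analysis of equality negation and other epistemic covering tasks," *J. Log. Algebr. Methods Program.*, 2021.

[19] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl. Ser. 2*, vol. 55, 1966.

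[20] J. M. Howie, *Fundamentals of Semigroup Theory*. Oxford University Press, 1995.

[21] J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[22] A. M. Slobodskoi, "Unsolvability of the universal theory of finite groups," *Algebra and Logic*, vol. 20, 1981.

[23] M. R. Bridson and H. Wilton, "The triviality problem for profinite completions," *Invent. Math.*, vol. 202, 2015.

[24] G. Baumslag and D. Solitar, "Some two-generator one-relator non-Hopfian groups," *Bull. Amer. Math. Soc.*, vol. 68, 1962.
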